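\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Worst-Case Equilibrium Waste of the Uniform Rank-Minimizing Mechanism with Refusal and Reallocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a rank-minimizing mechanism, agents who may refuse their assignment can gain by listing objects they do not want. Okumura (2024) shows that this can waste objects in equilibrium, and leaves open what happens if refused objects are reallocated. We study $T$ rounds of assignment with new reports in each round, final acceptances, complete information, and utilities for acceptable objects in $[1,\rho]$. We consider Nash equilibria in which, on the equilibrium path, reports are not randomized and nobody refuses her reported first choice. For the uniform rank-minimizing mechanism, we determine exactly the worst-case share of agents who end up unassigned while an acceptable object stays vacant. It is $1-1/\rho$ for one round and $(\sqrt{\rho}-1)/(\sqrt{\rho}+1)$ for two, and in general it is given by Chebyshev polynomials. The upper bound holds for every rank-minimizing mechanism. For any fixed $T$ the share tends to one as $\rho$ grows, and for fixed $\rho$ each further round asymptotically only halves it. If rankings are collected just once, no fixed number of rounds improves on $1-1/\rho$.
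\end{abstract}

\section{Introduction}

A school district or placement agency that judges an assignment by the ranks it delivers may decide to minimize the sum of reported ranks directly. The leading rule of this kind is the uniform rank-minimizing mechanism (URM), which gives equal probability to all assignments attaining the minimum.

Okumura (2024) identifies a weakness of the URM when agents can turn down what they receive. An agent who lists unwanted objects above her outside option becomes expensive to displace, and she can refuse those objects if they are offered. He shows that such padding weakly dominates truth-telling and that it can leave a desired object vacant in a Nash equilibrium. His analysis does not say how large the loss can be. It also stops after one round, and he closes by asking how reallocating refused objects would change behavior and design.

One might expect a second round to solve the problem, since the remaining agents can then ask for the vacant objects. We show that it need not, and we determine how much any number of rounds can guarantee.

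In our game the mechanism is run $T$ times. An agent who accepts an offer leaves, and the others report again. Information is complete, and every acceptable object is worth between $1$ and $\rho$. We call an equilibrium \emph{regular} if, on its path, reports are not randomized and nobody refuses the object she ranked first. An agent is \emph{stranded} if she ends up with nothing while an object acceptable to her is vacant.

Our main result is that the worst-case share of stranded agents in regular equilibria under the URM is
\[
W_T(\rho)=\frac{P_{T+1}(\lambda)}{\lambda^{T+1}},
\qquad\text{where $\lambda$ is the largest solution of } P_T(\lambda)=\sqrt{\rho}
\]
and $P_k$ is the monic Chebyshev polynomial of the second kind. If a favorite object may be worth nine times a barely acceptable one, this share is $8/9$ after one round and still $1/2$ after two. For fixed $T$ it tends to one as $\rho$ grows. For fixed $\rho$ it behaves like $(\sqrt{\rho}-1)/2^{T+1}$.

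The upper bound (Theorem 1) holds for every rank-minimizing mechanism. Any object that might survive a round can be obtained with certainty in that round by a suitable report. An agent therefore risks being stranded only if, in every round, she takes a gamble that is worth at least as much as anything that may be left afterwards. Such gambles need prizes of decreasing value, and only a limited range of values is available.

The lower bound (Theorem 2) shows that this is the only constraint. We construct markets in which truthful reports would place everyone at once. In a subgame perfect equilibrium, however, each round disposes of just one layer of prizes. All later prizes are offered to agents who refuse them, so there is something new to gamble on in the next round. The construction also applies to the modified URM that Okumura proposes to keep truth-telling undominated.

Finally, the guarantee depends on asking for new reports. If the first-round rankings are reused, the worst case under any fair rank-minimizing mechanism stays at its one-round level for every $T$ (Proposition 1).

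\subsection*{Related Literature}

The closest result is Okumura (2024, Proposition 3). In his one-round equilibrium all agents submit the same ranking and one agent's refusals cause waste. The common part of the rankings in our constructions builds on this idea.

Featherstone (2020) introduces rank efficiency and studies list extensions when agents have little information. Nikzad (2022) and Ortega and Klein (2023) show that rank minimization performs very well on truthful reports, and Troyan (2024) shows that the URM is not obviously manipulable. Tasnim et al.\ (2024) and Bando et al.\ (2025) study how to find profitable manipulations, and Ghosal and Paluch (2017) do so for rank-maximal matchings. P\'apai (2026) shows that obtaining an object may require a list of maximal length when the rank of the outside option depends on the report. Our Lemma 1 belongs to this line of work. Its case in which the manipulator already holds the object is a form of what P\'apai calls top-lift invariance.

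Multi-round assignment is studied by Dur and Kesten (2019), Feigenbaum et al.\ (2020), Afacan (2022), and Do\u{g}an and Yenmez (2023). These papers concern other mechanisms, chiefly deferred acceptance, or general axiomatic properties. Honarvar et al.\ (2026) design optimal one-round mechanisms for agents who share a ranking and may reject offers. Basteck and Ehlers (2026) bound the waste of strategy-proof random assignment. Evaluating a rule by its worst equilibrium follows Koutsoupias and Papadimitriou (1999). We know of no earlier bound on the waste of rank-minimizing mechanisms with reallocation.

\section{Model}

We use the notation of Okumura (2024). Let $\mathcal A$ be a finite set of agents and $\mathcal O$ a finite set of object types. Type $o$ has $q_o$ copies. The null type $\varnothing\in\mathcal O$ is the outside option and has $|\mathcal A|$ copies. Agent $a$ maximizes the expectation of a utility function $u_a$ that takes distinct values on $\mathcal O$ and satisfies $u_a(\varnothing)=0$. Type $o$ is \textbf{acceptable} to $a$ if $u_a(o)>0$. For $\rho>1$, a \textbf{$\rho$-market} is one in which $u_a(o)\in[1,\rho]$ whenever $o$ is acceptable to $a$. The market is common knowledge among the agents.

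A report $p_a$ is a strict ranking of the types, including $\varnothing$, and $R(o,p_a)$ is the position of $o$ in it. An \textbf{assignment} is a map $y:\mathcal A\to\mathcal O$ that respects capacities. Its total rank is
\[
RV(y,p)=\sum_{a\in\mathcal A}R(y(a),p_a).
\]
Let $\mathcal Y^*(p)$ be the set of assignments minimizing $RV(\cdot,p)$. A mechanism selects a lottery over assignments for any agents, types, capacities and reports. It is \textbf{rank-minimizing} if the lottery is always supported on $\mathcal Y^*(p)$. It is \textbf{fair} if agents with identical reports receive identical lotteries.\footnote{This is weak equal treatment of equals in Okumura's terminology. His fairness condition implies it.} The \textbf{URM} uses the uniform lottery on $\mathcal Y^*(p)$. Okumura's \textbf{modified URM} is another rank-minimizing mechanism. All we need from its definition is that it agrees with the URM whenever two agents rank different non-null types first.

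The \textbf{$T$-round game} repeats the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item The remaining agents simultaneously rank the available types, namely $\varnothing$ and the types that have a copy left.
\item The mechanism draws an assignment of the remaining copies. We call it the \textbf{offers}.
\item The agents with non-null offers simultaneously accept or refuse. An agent who accepts leaves with her copy. All other agents and copies remain.
\end{enumerate}
The results of each step are public. Agents who remain after round $T$ receive $\varnothing$, and there is no discounting. For $T=1$ this is Okumura's game with the refusal option.

A Nash equilibrium is \textbf{regular} if the following conditions hold at all histories reached with positive probability.
\begin{description}
\item[(R1)] No agent randomizes over reports.
\item[(R2)] No agent refuses a type that she ranked first in the current round.
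\end{description}
Condition (R1) parallels Okumura's focus on pure equilibria. Condition (R2) excludes agents who block an object by asking for it first and then discarding it.\footnote{Some such condition is needed. Suppose there is one non-null copy, acceptable to only one of $n$ agents. All agents rank it first in every round, and the other $n-1$ always refuse it. Under the URM this is a Nash equilibrium, and the copy stays vacant with probability $(1-1/n)^T$.}

An agent is \textbf{stranded} if she remains after round $T$ while a copy of a type acceptable to her is vacant. The \textbf{waste} of an equilibrium is the expected share of stranded agents.

We need two technical results. The first says that an object which is vacant, or held by someone who did not rank it first, is within everyone's reach. All proofs are in the Appendix.

\begin{lemma}
Let $y\in\mathcal Y^*(p)$ and $o\neq\varnothing$. Suppose that under $y$ some copy of $o$ is vacant or is held by an agent $b$ with $R(o,p_b)\ge2$. Then every agent $a$ has a report $p_a'$ such that all assignments in $\mathcal Y^*(p_a',p_{-a})$ give $o$ to $a$.
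\end{lemma}

The second solves the optimization problem behind our bounds. Call a sequence $x$ \textbf{admissible} if
\[
\rho=x_0>x_1>\dots>x_T\ge1\quad\text{and}\quad x_{T+1}=0,
\]
and define
\[
\Phi(x)=\prod_{t=1}^{T}\frac{x_{t-1}-x_t}{x_{t-1}-x_{t+1}},
\qquad
W_T(\rho)=\sup_{x\text{ admissible}}\Phi(x).
\]
Let $P_{-1}=0$, $P_0=1$ and $P_{k+1}(\lambda)=\lambda P_k(\lambda)-P_{k-1}(\lambda)$.

\begin{lemma}
Let $T\ge1$ and $\rho>1$, and let $\lambda$ be the largest solution of $P_T(\lambda)=\sqrt\rho$. Then $W_T(\rho)=P_{T+1}(\lambda)/\lambda^{T+1}$. In particular:
\begin{description}
\item[(i)] $W_1(\rho)=1-1/\rho$ and $W_2(\rho)=(\sqrt\rho-1)/(\sqrt\rho+1)$;
\item[(ii)] for fixed $T$, $1-W_T(\rho)\sim T\rho^{-1/T}$ as $\rho\to\infty$;
\item[(iii)] for fixed $\rho$, $W_T(\rho)\sim(\sqrt\rho-1)/2^{T+1}$ as $T\to\infty$.
\end{description}
\end{lemma}

\section{Upper Bound on Waste}

We first state what reallocation guarantees. The guarantee applies to each agent separately and does not depend on how ties are broken.

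\begin{theorem}
Consider any rank-minimizing mechanism and any $\rho$-market. In every regular equilibrium of the $T$-round game, each agent is stranded with probability at most $W_T(\rho)$.
\end{theorem}

To see where $\Phi$ comes from, suppose that an agent's expected payoff at the start of round $t$ is a deterministic number $x_t$. By Lemma 1, nothing available in round $t\ge2$ is worth more than $x_{t-1}$, since she could have taken it one round earlier. In round $1$, nothing is worth more than $x_0=\rho$. If she remains after round $t$ with probability $\beta_t$, then
\[
x_t\le(1-\beta_t)x_{t-1}+\beta_tx_{t+1},
\quad\text{so that}\quad
\beta_t\le\frac{x_{t-1}-x_t}{x_{t-1}-x_{t+1}}.
\]
If she can be stranded, Lemma 1 also gives $x_T\ge1$. The proof shows that randomness in the continuation payoffs cannot raise the resulting bound.

\section{Wasteful Equilibria}

We now show that Theorem 1 cannot be improved for the URM. We begin with the arithmetic of a small case.

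\subsubsection*{Example 1}

Let $T=2$ and $\rho=9$. The maximizer of $\Phi$ is $x=(9,3,1,0)$. Consider a group of agents with three acceptable types. A first prize worth $9$ has room for a quarter of the group, a second prize worth $3$ has room for another quarter, and a fallback worth $1$ has room for the remaining half.

Suppose that the whole group competes for the first prize in round $1$ and the losers compete for the second prize in round $2$. In round $2$ an agent expects $\frac13\cdot3=1$, so she gains nothing by taking the fallback. In round $1$ she expects $\frac14\cdot9+\frac34\cdot1=3$, so she gains nothing by taking the second prize. Half of the group is stranded.

\bigskip

This is not yet an equilibrium. A rank-minimizing mechanism would offer the second prize to first-round losers who list it, and they would accept. We therefore use many groups, each of which pads its reports with the objects of the others. A group's next prize is then offered only to outsiders, who refuse it.

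Two further incentives must be controlled. First, an agent might join the lottery for her own next prize while keeping her chance at the current one. We prevent this by giving each group one consolation object per round, which competes for the same position in her report. Second, under the URM an agent's odds depend on the number of rank-minimizing assignments, which she can affect through her padding. A counting argument shows that, with enough groups, the prescribed padding is optimal.

\begin{theorem}
Let the mechanism be the URM or the modified URM. For every $T\ge1$, $\rho>1$ and $\varepsilon>0$, there is a $\rho$-market with as many non-null copies as agents that has the following properties.
\begin{description}
\item[(i)] Under truthful reports, every agent is offered an acceptable type in round $1$.
\item[(ii)] The $T$-round game has a regular subgame perfect equilibrium in which, with probability one, more than a share $W_T(\rho)-\varepsilon$ of the agents are stranded. The vacant copies could accommodate all of these agents at once.
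\item[(iii)] On the path of this equilibrium, every report starts with the agent's favorite available type, lists her acceptable types in their true order, and ends with $\varnothing$.
\end{description}
\end{theorem}

By (ii), the bound also measures the share of copies that are needlessly vacant. By (iii), the only misreporting is the insertion of unacceptable types above the outside option. Unlike in Okumura's outside option demotion strategies, some of them are inserted between acceptable types.

Theorems 1 and 2 together give the exact worst case.

\begin{corollary}
Under the URM and under the modified URM, the supremum of the waste over all $\rho$-markets and all regular equilibria of the $T$-round game is $W_T(\rho)$.
\end{corollary}

Some rounded values of $W_T(\rho)$ are as follows.
\begin{center}
\begin{tabular}{l|cccc}
 & $T=1$ & $T=2$ & $T=3$ & $T=4$\\ \hline
$\rho=2$ & 0.50 & 0.17 & 0.07 & 0.03\\
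$\rho=9$ & 0.89 & 0.50 & 0.24 & 0.11\\
$\rho=100$ & 0.99 & 0.82 & 0.53 & 0.30
\end{tabular}
\end{center}
By Lemma 2(ii), no fixed number of rounds keeps the worst case away from one unless preference intensities are bounded. By Lemma 2(iii), for fixed $\rho$, reducing the worst case to $\delta$ takes $\log_2(1/\delta)+O(1)$ rounds.

A designer may prefer to collect rankings only once. In the \textbf{fixed-report game}, agents report in round $1$ only, and each later round uses these reports restricted to the available types. In this game we impose (R1) and (R2) on round $1$ only.

\begin{proposition}
For every fair rank-minimizing mechanism, every $T\ge1$ and every $\rho>1$, the supremum of the waste over all $\rho$-markets and all regular equilibria of the $T$-round fixed-report game is $1-1/\rho$.
\end{proposition}

Thus the whole improvement from $W_1(\rho)$ to $W_T(\rho)$ requires letting agents report again.

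\section{Concluding Remarks}

Reallocation limits the waste caused by padded reports, but slowly. Refusals carry attractive objects into later rounds, where they give the remaining agents a new reason to pass over safe ones. The function $W_T(\rho)$ measures exactly how far this can go in regular equilibria under the URM. Okumura's modification, which keeps truth-telling undominated in one round, has the same worst case.

Our results have a limited scope. Theorem 1 does not cover randomized reports or incomplete information, and we do not claim that every market has a regular equilibrium. Theorem 2 constructs one equilibrium, which is not strict, and the same market may have better ones. We also treat acceptances as final, so waiting lists that let an agent hold one offer while seeking another are outside the model.

One design question remains open. Proposition 1 with $T=1$ shows that no fair way of breaking ties improves the one-round worst case. For $T\ge2$, we do not know whether some fair rank-minimizing mechanism has a worst case below $W_T(\rho)$.

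\section*{References}

\begin{description}
\item Afacan, M.O. 2022. Two-stage assignments with the outside alternative. SSRN 4068725.
\item Bando, K., Kokubo, N., Matsui, T. 2025. A polynomial-time algorithm for strategic manipulations in weight-minimizing assignment mechanisms. SSRN 5053175.
\item Basteck, C., Ehlers, L. 2026. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261.
\item Do\u{g}an, B., Yenmez, M.B. 2023. When does an additional stage improve welfare in centralized assignment? Economic Theory 76.
\item Dur, U., Kesten, O. 2019. Sequential versus simultaneous assignment systems and two applications. Economic Theory 68.
\item Featherstone, C. 2020. Rank efficiency: Modeling a common policymaker objective. Working paper.
\item Feigenbaum, I., Kanoria, Y., Lo, I., Sethuraman, J. 2020. Dynamic matching in school choice: Efficient seat reassignment after late cancellations. Management Science 66(11), 5341--5361.
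\item Ghosal, P., Paluch, K. 2017. Manipulation strategies for the rank maximal matching problem. arXiv:1710.11462.
\item Honarvar, M., Krysta, J., Tang, E. 2026. Vertical assignment with outside options. arXiv:2602.10428.
\item Koutsoupias, E., Papadimitriou, C. 1999. Worst-case equilibria. Proceedings of STACS 1999, 404--413.
\item Nikzad, A. 2022. Rank-optimal assignments in uniform markets. Theoretical Economics 17, 25--55.
\item Okumura, Y. 2024. Strategic analysis of fair rank-minimizing mechanisms with agent refusal option. arXiv preprint, first posted August 2024.
\item Ortega, J., Klein, T. 2023. The cost of strategy-proofness in school choice. Games and Economic Behavior 141, 515--528.
\item P\'apai, S. 2026. Singleton-attainability and transparent access in matching. arXiv:2609.27293.
\item Tasnim, M., Weesie, Y., Ghebreab, S., Baak, M. 2024. Strategic manipulation of preferences in the rank minimization mechanism. Autonomous Agents and Multi-Agent Systems 38(2), 44.
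\item Troyan, P. 2024. (Non-)obvious manipulability of rank-minimizing mechanisms. Journal of Mathematical Economics 113, 103015.
\end{description}

\section*{Appendix}

\subsection*{Proof of Lemma 1}

Treat each copy, including those of $\varnothing$, as a separate seat. Add dummy agents who give rank $0$ to every type, until there are as many agents as seats. Rank-minimizing assignments then correspond to perfect matchings of least total rank. Let $Y$ be such a matching for $y$. Let $s$ be the copy of $o$ in the statement and $b$ its holder, who is a dummy if the copy is vacant. Write $R_b$ for the ranks of $b$.

If $b$ is real, let $p_a'$ be $p_b$ with $o$ moved to the top. If $b$ is a dummy, let $p_a'$ be any report with $o$ first. In both cases,
\begin{equation}\label{eq:lift}
R(o',p_a')-R(o,p_a')>R_b(o')-R_b(o)\quad\text{for all }o'\ne o.
\end{equation}
For a seat $s'$, let $C(s')$ be the least total rank of a matching of all agents except $a$ to all seats except $s'$. We show that, if $s'$ has type $o'\neq o$, then
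\begin{equation}\label{eq:cost}
C(s)\le C(s')+R_b(o')-R_b(o).
\end{equation}
Together with (\ref{eq:lift}), this gives $R(o,p_a')+C(s)<R(o',p_a')+C(s')$, which proves the lemma.

If $b=a$, then (\ref{eq:cost}) follows from the optimality of $Y$. Suppose $b\ne a$, and let $Y'$ attain $C(s')$. Put $s_0=s'$. As long as the holder of $s_i$ under $Y$ is not $a$, let $s_{i+1}$ be that holder's seat under $Y'$. These seats are distinct, because $Y'$ is injective and does not use $s_0$. Hence the sequence ends at the seat $s_k$ that $a$ holds under $Y$. The agents outside this chain occupy the same set of seats under $Y$ and $Y'$. Since $Y$ is optimal, we may assume that $Y'$ agrees with $Y$ on them.

If $s$ is not in the chain, then $b$ holds $s$ under $Y'$, and moving $b$ to $s'$ proves (\ref{eq:cost}). Otherwise $s=s_j$ with $0<j<k$. Let $\delta$ be the change in total rank caused by the first $j$ moves of the chain. Undoing these moves in $Y'$ fills $s'$ and frees $s$, so $C(s)\le C(s')-\delta$. Making these moves in $Y$ and sending $b$ to $s'$ gives a perfect matching, so $\delta+R_b(o')-R_b(o)\ge0$. These two inequalities imply (\ref{eq:cost}). \textbf{Q.E.D.}

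\subsection*{Proof of Lemma 2}

The recurrence gives $P_k^2-P_{k-1}P_{k+1}=1$ and $P_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Thus the zeros of $P_k$ are $2\cos(j\pi/(k+1))$ for $j=1,\dots,k$. To the right of $2\cos(\pi/(T+2))$, the polynomials $P_0,\dots,P_{T+1}$ are positive and $P_T$ increases from $1$ to infinity. Hence $\lambda$ exists and lies in this range. Write $P_k$ for $P_k(\lambda)$.

For an admissible $x$, let $\Delta_t=x_t-x_{t+1}$. Admissibility means that $\Delta_0,\dots,\Delta_T$ are positive, sum to $\rho$, and satisfy $\Delta_T\ge1$. Moreover, $\Phi(x)=\prod_{t=1}^T\Delta_{t-1}/(\Delta_{t-1}+\Delta_t)$. Define
\[
\Delta_t^*=\frac{P_TP_{T+1}}{P_tP_{t+1}},\qquad
\alpha_t=\frac{P_{t-1}}{\lambda P_t},\qquad
\mu=\frac1{\lambda P_TP_{T+1}}.
\]
Then $\alpha_0=0$ and $\alpha_{t+1}-\alpha_t=\mu\Delta_t^*$ for $0\le t\le T$. Therefore $\sum_{t=0}^T\Delta_t^*=\alpha_{T+1}/\mu=P_T^2=\rho$. Since $\Delta_T^*=1$, these differences define an admissible sequence $x^*$. The recurrence gives $\Delta_t^*/(\Delta_{t-1}^*+\Delta_t^*)=\alpha_t$ for $1\le t\le T$, so
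\[
\Phi(x^*)=\prod_{t=1}^T(1-\alpha_t)=\prod_{t=1}^T\frac{P_{t+1}}{\lambda P_t}=\frac{P_{T+1}}{\lambda^{T+1}}.
\]

Now take any admissible $x$ and put $r_t=\Delta_t/\Delta_t^*$. By the weighted inequality of arithmetic and geometric means,
\[
\frac{\Delta_{t-1}+\Delta_t}{\Delta_{t-1}^*+\Delta_t^*}=(1-\alpha_t)r_{t-1}+\alpha_tr_t\ge r_{t-1}^{1-\alpha_t}r_t^{\alpha_t}.
\]
Using $r_T\ge1$ and $\log r\le r-1$, we obtain
\begin{align*}
\log\frac{\Phi(x)}{\Phi(x^*)}
&\le\sum_{t=1}^T\alpha_t\log\frac{r_{t-1}}{r_t}
=\mu\sum_{t=0}^{T-1}\Delta_t^*\log r_t-\alpha_T\log r_T\\
&\le\mu\sum_{t=0}^{T-1}(\Delta_t-\Delta_t^*)=\mu(1-\Delta_T)\le0.
\end{align*}
This proves the formula.

Part (i) follows from $P_1=\lambda$, $P_2=\lambda^2-1$ and $P_3=\lambda^3-2\lambda$. For (ii), note that $\lambda^2\sim\rho^{1/T}$ and $P_{T+1}/\lambda^{T+1}=1-T\lambda^{-2}+O(\lambda^{-4})$.

For (iii), let $T+1>\sqrt\rho$. Since $P_T(2)=T+1$, we have $\lambda=2\cos\theta$ with $0<\theta<\pi/(T+2)$. Thus $(\cos\theta)^{T+1}\to1$. The angle $\varphi=(T+1)\theta$ lies in $(0,\pi)$ and satisfies $\sin\varphi=\sqrt\rho\sin\theta$. Hence $\sin\varphi/\varphi\le\sqrt\rho/(T+1)$, and so $\varphi\to\pi$. It follows that $P_{T+1}=P_T\cos\theta+\cos\varphi\to\sqrt\rho-1$. \textbf{Q.E.D.}

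\subsection*{Proof of Theorem 1}

Fix a regular equilibrium and an agent $a$. We consider only histories $h$ that are reached with positive probability, end at the start of a round $t\le T+1$, and leave $a$ in the market. Here round $T+1$ means the end of the game. Conditional on $h$, let $V(h)$ be her expected payoff and $S(h)$ her probability of being stranded. Let $\bar u(h)\ge0$ be her utility for the best available type. For $t\le T$, let $h'$ range over the histories of this kind in round $t+1$ that follow $h$, and let $\pi(h')$ be their conditional probabilities.

Suppose that a non-null type $o$ is available at $h'$. In the offers leading to $h'$, some copy of $o$ was vacant or was refused. In the second case, (R2) implies that its holder did not rank it first. By (R1) and Lemma 1, agent $a$ could obtain $o$ with certainty at $h$. She could also secure $0$ by refusing everything. Since $h$ is public and has positive probability, neither deviation is profitable. Hence
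\begin{equation}\label{eq:sure}
V(h')\le\bar u(h')\le V(h).
\end{equation}
If she leaves in round $t$, she gets at most $\bar u(h)$. So every number $z\ge\bar u(h)$ satisfies
\begin{equation}\label{eq:avg}
\sum_{h'}\pi(h')\bigl(z-V(h')\bigr)\le z-V(h).
\end{equation}

Let $h_1$ be the initial history, and assume $S(h_1)>0$. Put $x_0=\rho$. We construct histories $h_t$ and numbers $x_t=V(h_t)$ such that $S(h_t)>0$ and $\bar u(h_t)\le x_{t-1}$. This holds for $t=1$.

Suppose it holds for some $t\le T$. Since $S(h_t)>0$, we have $\bar u(h_t)\ge1$, and $a$ gets $0$ with positive probability. Thus $x_t<x_{t-1}$. By (\ref{eq:sure}), $x_{t-1}-V(h')>0$ for every successor $h'$ of $h_t$. Choose $h_{t+1}$ to maximize $S(h')/(x_{t-1}-V(h'))$. Then (\ref{eq:avg}) with $z=x_{t-1}$ gives
\[
S(h_t)=\sum_{h'}\pi(h')S(h')\le S(h_{t+1})\,\frac{x_{t-1}-x_t}{x_{t-1}-x_{t+1}}.
\]
In particular $S(h_{t+1})>0$, and $\bar u(h_{t+1})\le x_t$ by (\ref{eq:sure}).

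At the end, $x_{T+1}=0$ and $x_T\ge\bar u(h_{T+1})\ge1$. Therefore $x$ is admissible, and $S(h_1)\le\Phi(x)\le W_T(\rho)$. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 2}

We give the proof for the URM and treat the modified URM at the end.

\paragraph{The market.}
By continuity of $\Phi$, there is an admissible $x$ with $x_T>1$ and $\Phi(x)>W_T(\rho)-\varepsilon$. Choose rational numbers $\beta_1,\dots,\beta_T$ such that
\[
0<\beta_t<\frac{x_{t-1}-x_t}{x_{t-1}-x_{t+1}}
\quad\text{and}\quad
\prod_{t=1}^T\beta_t>W_T(\rho)-\varepsilon.
\]
Let $N$ be a multiple of the product of their denominators. Put $n_1=N$, and for $1\le t\le T$ define
\[
n_{t+1}=\beta_tn_t,\qquad
k_t=n_t-n_{t+1}-1,\qquad
v_t=x_t+\frac{n_{t+1}}{k_t}(x_t-x_{t+1}).
\]
Also put $k_{T+1}=n_{T+1}$ and $v_{T+1}=1$. As $N\to\infty$, the ratio $n_{t+1}/k_t$ tends to $\beta_t/(1-\beta_t)$, which is less than $(x_{t-1}-x_t)/(x_t-x_{t+1})$. We can therefore fix $N$ so that all $k_t$ are positive and
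\begin{equation}\label{eq:order}
\rho>v_1>x_1>v_2>x_2>\dots>v_T>x_T>v_{T+1}=1.
\end{equation}
The definition of $v_t$ gives
\begin{equation}\label{eq:value}
k_tv_t+x_t+n_{t+1}x_{t+1}=n_tx_t.
\end{equation}
Let $\eta=\min_{1\le t\le T}(x_t-v_{t+1})>0$, and fix an integer $K\ge N+1+\rho N^2/\eta$. Note that $K\ge3$.

There are $K$ groups of $N$ agents. Group $i$ has the following types of its own:
\begin{itemize}
\item for $1\le t\le T+1$, a \emph{prize} $g_t^i$ with $k_t$ copies, worth $v_t$ to its members;
\item for $1\le t\le T$, a \emph{consolation object} $c_t^i$ with one copy, worth $x_t$ to its members.
\end{itemize}
The types of other groups are unacceptable. By (\ref{eq:order}), this is a $\rho$-market. The types of a group with index at least $t$ have $n_t$ copies in total.

Under truthful reports, a group's total rank is smallest exactly when its members receive its own $N$ copies. This is feasible for all groups at once, which proves (i).

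\paragraph{The reports.}
A \emph{standard state} of round $t$ is one in which $n_t$ members of each group remain and the remaining non-null copies are exactly those with index at least $t$. The initial state is standard. In a standard state of round $t\le T$, arrange the available types in the following sequence of blocks:
\begin{itemize}
\item first, $B_0=\{g_t^1,\dots,g_t^K\}$;
\item next, $B_j=\{c_t^j,g_{t+1}^j\}$ for $j=1,\dots,K$;
\item next, if $t<T$, one block for each other non-null type, in the order
\[
c_{t+1}^1,\dots,c_{t+1}^K,\ g_{t+2}^1,\dots,g_{t+2}^K,\ \dots,\ g_{T+1}^1,\dots,g_{T+1}^K.
\]
\end{itemize}
Add $\varnothing$ to the last block.

Every agent lists the blocks in this order, with $\varnothing$ at the very end. A member of group $i$ starts $B_0$ with $g_t^i$ and lists the rest of $B_0$ in a fixed order. She starts $B_i$ with $c_t^i$, and she starts $B_j$ with $g_{t+1}^j$ for every other group $j$. We call the type with which she starts a block a \emph{leading type} for her. The null type is never leading. By (\ref{eq:order}), these reports have the form stated in (iii).

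Let $\ell(o)$ be the first position of the block containing $o$, and let $H$ be the sum of $\ell$ over all remaining non-null copies. There are as many such copies as agents, and $\ell$ is largest on the last block. Hence every assignment $y$ satisfies
\begin{equation}\label{eq:base}
\sum_b\ell(y(b))\ge H,
\end{equation}
with equality if and only if all copies outside the last block are assigned. Moreover, each agent ranks $o$ at position $\ell(o)$ if $o$ is leading for her, and later otherwise.

Call an assignment \emph{tight} if every agent receives a leading type. A tight assignment uses all non-null copies and has total rank $H$. Tight assignments exist. Indeed, take a permutation $\sigma$ of the groups without fixed points. In each group $j$, give $g_t^j$ to $k_t$ members and $c_t^j$ to one member. Give the other $n_{t+1}$ members the copies of group $\sigma(j)$ with index at least $t+1$.

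Thus the rank-minimizing assignments are exactly the tight ones. By symmetry within groups, a member of group $i$ is offered $g_t^i$ with probability $k_t/n_t$ and $c_t^i$ with probability $1/n_t$.

\paragraph{The strategies.}
Consider offers made in a standard state of round $t$. They are \emph{standard} if, for each $j$, all copies of $g_t^j$ and $c_t^j$ go to group $j$ and no copy of $g_{t+1}^j$ goes to group $j$. Tight assignments are standard. An offer to a member of group $j$ is \emph{secure} if it is $g_t^j$, or if it is $c_t^j$ and all copies of $g_t^j$ are offered to group $j$. If the other secure offers are accepted, then accepting a secure offer is optimal, because nothing better will remain.

We define strategies by backward induction. They depend only on the round, the remaining agents and copies, and the current offers.
\begin{itemize}
\item In standard states, agents submit the reports above.
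\item After standard offers, agents accept the secure offers and refuse all others. This leads to a standard state of the next round.
\item After other offers in a standard state, secure offers are accepted. The other agents play a Nash equilibrium of the resulting finite game, given the continuation payoffs.
\item At every other decision stage, agents play any Nash equilibrium of that stage, given the continuation payoffs.
\end{itemize}
The equilibria in the last two items may be mixed. By (\ref{eq:value}) and backward induction, each remaining agent expects $x_t$ in a standard state of round $t$.

The path of play passes only through standard states and satisfies (R1) and (R2). At the end, $n_{T+1}$ members of each group $i$ remain, and the $n_{T+1}$ copies of $g_{T+1}^i$ are vacant. The share of stranded agents is $\prod_t\beta_t$. It remains to prove subgame perfection, for which it suffices to check one-shot deviations.

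After standard offers, an offer that is not secure is worth at most $x_{t+1}$ by (\ref{eq:order}), and refusing it yields $x_{t+1}$. So all acceptance decisions are optimal. Only the reports in standard states are left to check.

\paragraph{Deviations in reports.}
Fix a standard state of round $t$ and a member $a$ of group $i$. For an available type $o$, let $Y(o)$ be the set of assignments in which $a$ receives $o$, every other agent receives a leading type, and all copies outside the last block are assigned. Put $m(o)=|Y(o)|$. If $o\ne\varnothing$, every agent holds a non-null copy, so all non-null copies are assigned.

\begin{claim}
We have $m(o)>0$ for every available type $o$. Moreover, $m(\varnothing)\ge m(o)$ for every $o$ in the last block.
\end{claim}

\textbf{Proof.} Let $o\ne\varnothing$, and consider the tight assignments built from $\sigma$. We can choose $\sigma$ so that the holders of $o$ are not in group $\sigma(i)$. If $o$ belongs to group $j$, this requires $\sigma(i)\ne j$ when $o$ has index $t$, and $\sigma(\sigma(i))\ne j$ otherwise. Since $K\ge3$, a cyclic shift achieves either requirement.

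Let $a$ be a holder of $g_{t+1}^{\sigma(i)}$. Unless this type is $o$, exchange her copy with that of a holder of $o$. That agent receives a leading type, so the result lies in $Y(o)$. Finally, if $o$ is in the last block, moving $a$ to $\varnothing$ maps $Y(o)$ injectively into $Y(\varnothing)$. \textbf{Q.E.D.}

\begin{claim}
For every group $j\ne i$, we have $\eta\,m(c_t^j)\ge\rho\,m(g_{t+1}^j)$.
\end{claim}

\textbf{Proof.} Take $y\in Y(g_{t+1}^j)$. The holder $b$ of $c_t^j$ belongs to group $j$. Choose an agent $d$ outside group $j$ who holds $g_{t+1}^{j'}$ for some $j'\ne j$. At least $K-1$ such copies are assigned, and group $j$ holds at most $N$ of them. So there are at least $K-1-N$ choices of $d$, none of which is $a$.

Give $c_t^j$ to $a$, $g_{t+1}^{j'}$ to $b$, and $g_{t+1}^j$ to $d$. Both $b$ and $d$ receive leading types, so the result lies in $Y(c_t^j)$. The pair $(y,d)$ can be recovered from the result by naming $b$, who is in group $j$, and $d$, who now holds $g_{t+1}^j$. There are at most $N$ candidates for each. Hence
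\[
(K-1-N)\,m(g_{t+1}^j)\le N^2\,m(c_t^j),
\]
and the claim follows from the choice of $K$. \textbf{Q.E.D.}

\bigskip

Suppose that $a$ reports $p_a'$, and put $e(o)=R(o,p_a')-\ell(o)$. By (\ref{eq:base}), an assignment giving $o$ to $a$ has total rank at least $H+e(o)$, with equality exactly on $Y(o)$. Let $D$ be the set of types minimizing $e$. By Claim 1, the rank-minimizing assignments are the members of the sets $Y(o)$ with $o\in D$.

Let $U(o)$ be her expected payoff when the offers are drawn uniformly from $Y(o)$ and play then follows the strategies. This does not depend on $p_a'$. Put $z(o)=m(o)(U(o)-x_t)$. Her gain from reporting $p_a'$ is
\begin{equation}\label{eq:gain}
\sum_{o\in D}z(o)\Big/\sum_{o\in D}m(o).
\end{equation}
We use four facts about $U$.
\begin{description}
\item[(a)] If $o\ne g_t^i$, then $U(o)\le x_t$. In $Y(o)$, all copies of $g_t^i$ go to other members of group $i$, who accept them. Every other available type is worth at most $x_t$.
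\item[(b)] $U(g_t^i)=v_t$, $U(c_t^i)=x_t$, and $U(o)=x_{t+1}$ for her other leading types. For these types, $Y(o)$ consists of tight assignments.
\item[(c)] If $j\ne i$, then $U(c_t^j)\le v_{t+1}\le x_t-\eta$. In $Y(c_t^j)$, all copies of $g_t^i$ and $c_t^i$ are secure offers to other agents, who accept them.
\item[(d)] $U(\varnothing)=x_{t+1}$. If $t=T$, both sides are zero. If $t<T$, the last block is $\{g_{T+1}^K,\varnothing\}$, so the offers in $Y(\varnothing)$ are standard.
\end{description}

If $g_t^i\notin D$, then (\ref{eq:gain}) is at most zero by (a). Suppose $g_t^i\in D$. The type that $a$ lists first has $e\le0$, whereas $e(g_t^i)\ge0$. Thus the minimum of $e$ is zero. This means that she lists $g_t^i$ first and lists no type before the first position of its block. The positions up to the end of any block can then be filled only by types from that block or earlier ones. By induction, every block occupies its prescribed positions. Therefore $D$ consists of $g_t^i$ and exactly one type from each later block.

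Under the prescribed report, $D$ is the set of her leading types and (\ref{eq:gain}) equals zero. It thus suffices to show that $z(o')\le z(o)$ whenever $o\neq g_t^i$ is a leading type for her and $o'$ is another type in the same block. There are three cases.
\begin{enumerate}
\item If $o=c_t^i$, then $z(o')\le0=z(o)$ by (a) and (b).
\item If $o\ne c_t^i$ and $o'=\varnothing$, then $U(o)=U(o')=x_{t+1}<x_t$ by (b) and (d). Claim 1 gives $m(o')\ge m(o)$, so $z(o')\le z(o)$.
\item Otherwise $o=g_{t+1}^j$ and $o'=c_t^j$ for some $j\ne i$. By (c), Claim 2 and (b),
\[
z(o')\le-\eta\,m(o')\le-\rho\,m(o)\le z(o).
\]
\end{enumerate}
No deviation is profitable, which proves (ii) for the URM.

For the modified URM, consider the truthful profile, the prescribed profiles, and all unilateral deviations from the latter. In each of them, two agents rank different non-null types first. The two mechanisms agree at these profiles, so the same proof applies. \textbf{Q.E.D.}

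\subsection*{Proof of Proposition 1}

If an agent can be stranded, then a type acceptable to her survives round $1$ with positive probability. By (R1), (R2) and Lemma 1, she could secure that type, so her equilibrium payoff is at least $1$. She therefore obtains an acceptable type with probability at least $1/\rho$. This gives the upper bound.

For the lower bound, take $n$ agents with $n$ large. Type $g$ has $k=\lceil n/\rho\rceil$ copies and is worth $\rho$ to everyone. There are $L=n-k-1$ further types $o_1,\dots,o_L$, each with one copy. Every agent values exactly one of them at $1$ and finds the others unacceptable. Each of them is acceptable to at most $\lceil n/L\rceil$ agents. Let every agent report $p^*=(g,o_1,\dots,o_L,\varnothing)$ and accept exactly the acceptable offers.

All copies of $g$ are accepted in round $1$. By fairness, each agent expects at least $\rho k/n\ge1$. An agent who reports $p^*$ gains nothing by changing her acceptance decisions, since no better type remains after she receives an acceptable offer.

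Suppose that $a$ reports $p_a'\ne p^*$. Let $H$ be $R(\varnothing,p^*)$ plus the sum of the ranks under $p^*$ of all $n-1$ non-null copies. If $a$ receives $o$, the least total rank of the other agents is $H-R(o,p^*)$. Hence she is offered a type minimizing $R(o,p_a')-R(o,p^*)$. The minimum is negative because $p_a'\ne p^*$, so this type is not $g$. The others take all copies of $g$, and her payoff is at most $1$. The profile is therefore a Nash equilibrium, and it satisfies (R1) and (R2) in round $1$.

In a round with $n'$ remaining agents, fairness implies that each is offered her acceptable single-copy type with probability at most $1/n'$. So in expectation at most $T$ of the types $o_1,\dots,o_L$ are ever accepted. An agent is stranded unless she receives $g$ or her acceptable single-copy type is accepted by someone. The expected number of stranded agents is thus at least $n-k-T\lceil n/L\rceil$. Dividing by $n$ and letting $n\to\infty$ gives $1-1/\rho$. \textbf{Q.E.D.}

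\end{document}
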